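\documentclass[reprint,amsmath,amssymb,aps,pra]{revtex4-2}

\usepackage[T1]{fontenc}
\usepackage{mathptmx}
\usepackage{amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage[colorlinks,linkcolor=red,citecolor=red]{hyperref}

\newtheorem{mydef}{Definition}
\newtheorem{mythe}{Theorem}
\newtheorem{mylem}{Lemma}
\newtheorem{mypro}{Problem}
\newtheorem{mycor}{Corollary}
\newtheorem{myfact}{Fact}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\cir}{circ}

\begin{document}

\title{A conditional superpolynomial quantum speedup for independent component analysis of discrete sources under circulant mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Independent component analysis (ICA) recovers independent sources from unknown linear mixtures. We ask whether a quantum computer can do this superpolynomially faster than a classical one when both receive the same classical samples. We consider a prime number $m$ of identically distributed integer sources, from a class that includes binary sources, mixed by an arbitrary invertible circulant matrix. We give a polynomial-time quantum algorithm that recovers the sources from two samples with probability $1-o(1)$, exactly up to sign, shift and offset. It requires the real cyclotomic class number $h_m^+$ to be at most $m^{(\log_2m)/100}$, which is conjectured for all large primes. With no hypothesis on $h_m^+$, it suffices to have $m^3$ samples and a polynomial-size advice string that is independent of the data. No quantum random access memory is used. For polynomially conditioned mixing, adversarial noise up to $2^{-C\sqrt{m\log m}}$ is tolerated. We also prove that a classical polynomial-time algorithm for rounded Gaussian sources would find short generators of principal ideals in cyclotomic fields, for an explicit distribution of generators. The speedup is superpolynomial if that problem is classically hard.
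\end{abstract}

\maketitle

\section{Introduction}

Independent component analysis (ICA) \cite{JH91,Comon94} is the standard approach to blind source separation. One observes samples of $x=As$, where the $m$ entries of $s$ are independent and $A$ is unknown, and one has to find $A$ and $s$.

One of its oldest special cases is blind deconvolution \cite{BS95}. Suppose that a block of $m$ independent symbols is sent, with a cyclic prefix, through a channel with unknown echoes. The receiver records
\begin{equation}
x_i=\sum_{k=0}^{m-1}a_{i-k}\,s_k,\qquad i\in\Z/m\Z ,
\end{equation}
so the mixing matrix is circulant and each block is one sample. A single sample does not determine the symbols, because any $s'$ with nonvanishing Fourier transform explains it with some other filter. The classical polynomial-time guarantees that we know for a general filter use a number of samples that grows polynomially with $m$ \cite{LB19,QLZ19}. For unstructured $A$ there is also evidence of a gap between the statistically sufficient and the computationally sufficient sample size \cite{AY23}.

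Xu, Xue, Chen, Wu and Guo \cite{Xu23} proposed to accelerate ICA exponentially on a quantum computer. Given quantum random access memory (qRAM) holding $N$ samples, they estimate a kernel contrast function at a cost polylogarithmic in $N$, and they leave its optimization to a classical routine. Their comparison is with classical algorithms that read all the data. For independent samples, however, an algorithm making $T$ quantum queries can be simulated, to any constant error, from $O(T^3)$ classical samples \cite{Zha12}. A superpolynomial advantage in estimating $A$ must therefore come from the computation performed on the samples, and not from the number of samples read.

To our knowledge no such advantage has been exhibited for ICA. For the related problem of tensor principal component analysis the known speedups are polynomial \cite{Has26,Comp26}. Superpolynomial time advantages for learning from classical samples are known for data built from a cryptographic function, such as the discrete logarithm \cite{LAT21}.

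This paper gives a conditional superpolynomial advantage for ICA in the model above, with prime $m$, discrete sources and very small noise. The sources are ordinary ones, such as fair bits or rounded Gaussians. Under a conjectured bound on a class number, a quantum computer separates them in polynomial time from two samples (Theorem~\ref{the1}). For every prime, polynomial-size quantum circuits separate them from $m^3$ samples (Theorem~\ref{the2}). For rounded Gaussian sources, classical separation is at least as hard as an average-case short generator problem, for which no classical polynomial-time algorithm is known (Theorem~\ref{the3}).

The idea is that the filter cancels from the quotient of two samples, and this quotient is an element of a cyclotomic field. Its denominator is an ideal generated by the first source vector. A quantum computer can find some generator of this ideal, and the independence of the sources singles out the right one.

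The individual steps come from cryptanalysis. The quantum subroutines are those of Refs.~\cite{EHKS14,BiS16}. The recovery of a short generator was proposed by Campbell, Groves and Shepherd \cite{CGS14}. It was analyzed by Cramer, Ducas, Peikert and Regev \cite{CDPR16} for Gaussian generators and small perturbations of them, using the independence of their Fourier coefficients. Passing from a quotient to an ideal appears in attacks on NTRU \cite{ABD16,PS21}, our treatment of noise adapts an argument of Kirchner and Fouque \cite{KF17}, and our last step is the algorithm of Gentry and Szydlo \cite{GS02}. In statistics, lattice reduction has been used to find one discrete direction among Gaussian ones \cite{ZSWB22,DK22}.

What we add is the connection with ICA and four results that it needs. Two random source vectors are coprime with high probability (Lemma~\ref{lemcop}). Short generator recovery succeeds for discrete laws, whose Fourier coefficients are dependent (Lemma~\ref{lemlog}). It takes polynomial time even for quasipolynomial class numbers (Lemma~\ref{lemunit}). Finally, independent ICA samples can be manufactured from an ideal (Lemma~\ref{lemtv}).

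Section~\ref{sec2} describes the model and the known tools. Section~\ref{sec3} states the results and presents the algorithm. Section~\ref{sec4} gives the hardness reduction, and Section~\ref{sec5} concludes. The lemmas are proved in the appendices.

\section{\label{sec2}Circulant ICA: conceptions and tools}

\subsection{The model}

Throughout, $m$ is an odd prime, $n=m-1$, $r=n/2$ and $\zeta=e^{2\pi i/m}$. We fix constants $0<\gamma<1$ and $c\geq1$. Implied constants may depend on them, and $m$ is assumed large.

\begin{mydef}[Admissible source]\label{def1}
An integer random variable $\xi$ with variance $\sigma^2$ is admissible if $|\xi|\leq\min\{m^c,m^{1/20}\sigma\}$ and
\begin{equation}
\sum_{t\in\Z}\min\{\Pr(\xi=t),\Pr(\xi=t+1)\}\geq\gamma .
\label{eqadm}
\end{equation}
A source vector $s\in\Z^m$ has independent entries with a common admissible law.
\end{mydef}

Every fixed bounded law that gives positive mass to two consecutive integers is admissible for some $\gamma$ and all large $m$. This includes bits and sparse ternary sources. A rounded Gaussian of polynomial width, truncated at $\ln m$ standard deviations, is also admissible. Affine images such as $\pm1$ symbols are covered as well: the scale is absorbed in $A$, and the offset affects only the zero frequency, which our algorithms ignore.

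For $v\in\R^m$ let $\hat v(b)=\sum_kv_k\zeta^{bk}$. The circulant matrix $A=\cir(a)$ multiplies $\hat v(b)$ by $\hat a(b)$. We normalize it so that
\begin{equation}
1/\kappa\leq|\hat a(b)|\leq1\quad\text{for all }b,
\label{eqcond}
\end{equation}
where $\kappa$ is a known bound. We write $P$ for the cyclic shift and $\one$ for an all-ones vector.

\subsection{Samples as algebraic numbers}

Let $K=\mathbb{Q}(\zeta)$ and $R=\Z[\zeta]$. For $\alpha\in K$ and $1\leq b\leq n$, let $\alpha[b]$ be the conjugate obtained by $\zeta\mapsto\zeta^b$. A rational vector $v$ defines $v(\zeta)=\hat v(1)\in K$, whose conjugates are the $\hat v(b)$. This map sends $\Z^m$ onto $R$ with kernel $\Z\one$, and it turns $P$ into multiplication by $\zeta$. Put
\begin{equation}
\|\alpha\|^2=\sum_{b=1}^n|\alpha[b]|^2,\qquad
\Log\alpha=\big(\ln|\alpha[b]|\big)_{b=1}^{r}.
\end{equation}
A nonzero $\alpha\in R$ has $\prod_b|\alpha[b]|\geq1$, and hence $\|\alpha\|\geq1$.

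The units of $R$ give a full-rank lattice $\Lambda=\Log R^\times$ in the hyperplane $\one^\perp\subset\R^r$. The units with $\Log u=0$ are $\pm\zeta^t$. Let $Z$ be the symmetric $r\times r$ matrix
\begin{equation}
Z_{bj}=\ln|1-\zeta^{bj}| .
\end{equation}
The cyclotomic units give the sublattice $Z(\Z^r\cap\one^\perp)$ of $\Lambda$. Its index is the class number $h_m^+$ of $\mathbb{Q}(\zeta+\zeta^{-1})$ \cite[Theorem 8.2]{Wash}. Theorem~\ref{the1} applies to the primes that satisfy
\begin{equation}
h_m^+\leq m^{(\log_2m)/100}.
\tag{H}\label{eqH}
\end{equation}
It is commonly conjectured that $h_m^+$ is bounded by a polynomial in $m$ \cite{CDPR16,CDW17}, which would give~\eqref{eqH} for all large primes. Computations suggest that $h_m^+=1$ for most primes \cite{Sch03}. It has not been proved that~\eqref{eqH} holds infinitely often.

\subsection{Known subroutines}

Ideals are represented by their Hermite normal forms.

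\begin{myfact}[\cite{EHKS14,BiS16}; see also \cite{BDF20}]\label{fact1}
Given $m$, a precision parameter $t$ and a nonzero principal ideal $I\subseteq R$, a quantum computer can output a basis of $\Lambda$, and $\Log g$ for some generator $g$ of $I$, both to within $2^{-t}$. The time is polynomial in $m$, $t$ and the size of $I$, and the failure probability is at most $1/m$.
\end{myfact}

\begin{myfact}[\cite{GS02,LS19}]\label{fact2}
Given the ideal $\alpha R$ and the element $\alpha\bar\alpha$, where $0\neq\alpha\in R$, a deterministic polynomial-time algorithm finds $\alpha$ up to a factor $\pm\zeta^t$.
\end{myfact}

We also use standard properties of a lattice basis $v_i$ with Gram--Schmidt vectors $v_i^*$.

\begin{myfact}\label{fact3}
(a) The LLL algorithm \cite{LLL82} runs in polynomial time and returns a basis with $\|v_{i+1}^*\|\geq\|v_i^*\|/\sqrt2$. It never increases $\max_i\|v_i^*\|$ or decreases $\min_i\|v_i^*\|$, since a swap replaces two of these lengths by two values lying between them.

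(b) A sublattice of rank $k$ has volume at least the product of the $k$ smallest $\|v_i^*\|$ \cite{PT08}.

(c) Given $v+e$ with $v$ in the lattice, the nearest plane algorithm \cite{Bab86} returns $v$ if $|\langle e,v_i^*\rangle|<\|v_i^*\|^2/2$ for all $i$.
\end{myfact}

\section{\label{sec3}Quantum algorithm for circulant ICA}

\subsection{Main results}

Set
\begin{equation}
\tau=\log_2(m^{c+1}\kappa),\qquad q=\lceil6\sqrt{m\tau}+8\tau\rceil .
\label{eqq}
\end{equation}
If $\kappa$ is polynomial in $m$, then $q=O(\sqrt{m\log m})$.

\begin{mypro}[Circulant ICA]\label{pro1}
Let $A$ be an unknown circulant matrix satisfying Eq.~\eqref{eqcond}, and let $s^{(1)},\dots,s^{(N)}$ be independent source vectors with the same unknown admissible law. We are given $\kappa$ and rational vectors
\begin{equation}
x^{(j)}=As^{(j)}+e^{(j)},\qquad\|e^{(j)}\|_\infty\leq2^{-q}/m .
\end{equation}
The target is to output $\pm P^ts^{(j)}+c_j\one$ for $j=1,2$, with a common sign, a common shift $t$ and integers $c_j$.
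\end{mypro}

The sign and the shift are the usual ambiguities of ICA. The offsets $c_j$ disappear when each vector is centered.

\begin{mythe}\label{the1}
There is a quantum algorithm which, for every prime $m$ satisfying~\eqref{eqH}, solves Problem~\ref{pro1} from $N=2$ samples with probability $1-O(m^{-1/10})$. Its running time is polynomial in $m$, $\log\kappa$ and the input length. It also returns $\hat a(b)$ for all $b\neq0$ to within $m^22^{-q}$, up to the corresponding sign and shift. The matrix $A$ and the noise may depend arbitrarily on the sources.
\end{mythe}

The hypothesis on the class number can be traded for more samples and a precomputation.

\begin{mythe}\label{the2}
For every prime $m$, the conclusions of Theorem~\ref{the1} hold for a quantum algorithm that receives $N=m^3$ samples and a classical advice string of polynomial length. The advice depends only on $m$ and the constant $c$.
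\end{mythe}

Our evidence of classical hardness is a reduction from the following problem.

\begin{mypro}[Short generator, parameter $k$]\label{pro2}
Let $\rho=(mk)^7$. Draw independent complex numbers $y_1,\dots,y_r$, each with uniform phase independent of its modulus, such that $|y_b|^2/\rho^2$ has the Gamma law of shape $k$ and scale $1$. Take the real polynomial of degree less than $n$ with value $y_b$ at $\zeta^b$, and round its coefficients to obtain $g\in R$. Given the ideal $gR$, find a generator of it of length at most $\|g\|$.
\end{mypro}

For $k=1$ this is the short generator problem with a rounded Gaussian secret, as in Ref.~\cite{CDPR16}. Other values of $k$ change the law of the moduli $|y_b|$. The best classical method we know for any constant $k$ solves the principal ideal problem, in heuristic time $\exp(m^{1/2+o(1)})$ \cite{BEFGK17}.

\begin{mythe}\label{the3}
Let $N=N(m)\geq2$ be polynomially bounded and efficiently computable. There are a constant $c$ and a rounded, truncated Gaussian law, admissible with $\gamma=1/2$, with the following property. Suppose that a classical polynomial-time algorithm solves Problem~\ref{pro1} for this law from $N$ noiseless samples, with probability at least $\delta$ for every fixed rational $A$ with $\kappa=m^{c+3}$. Then a classical polynomial-time algorithm solves Problem~\ref{pro2}, for the same $m$ and $k=N+1$, with probability at least $\delta-O(m^{-1/2})$. The same holds for polynomial-size circuits.
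\end{mythe}

\begin{mycor}\label{cor1}
(a) Assume~\eqref{eqH} for all large primes, and assume that no classical polynomial-time algorithm solves Problem~\ref{pro2} with $k=3$ with probability $1/2$ for all large primes. Then two-sample circulant ICA can be solved with probability $2/3$ in quantum polynomial time, but not in classical polynomial time.

(b) Assume only that polynomial-size classical circuits cannot solve Problem~\ref{pro2} with $k=m^3+1$ in the same sense. Then circulant ICA with $m^3$ samples has polynomial-size quantum circuits, but no polynomial-size classical circuits.
\end{mycor}

The hardness assumption in (b) is less conservative than the one in (a), because the moduli $|y_b|$ are known in advance to relative accuracy about $k^{-1/2}$.

Algorithm~\ref{alg1} summarizes the method of Theorem~\ref{the1}. From now on $\alpha_j=s^{(j)}(\zeta)$ and $\beta_j=x^{(j)}(\zeta)$.

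\begin{algorithm}[htb]
\textbf{Input:} Two samples $x^{(1)},x^{(2)}$ and the bound $\kappa$.

\textbf{Output:} The two source vectors and the filter, up to the ambiguities of Problem~\ref{pro1}.

\textbf{Procedure:}

Find $\alpha_2/\alpha_1$ exactly by lattice reduction\;
Compute its denominator ideal $I$\;
On a quantum computer, find $\Lambda$ and $\Log g$ for a generator $g$ of $I$\;
Decode $\Log g$ to obtain $\Log\alpha_1$\;
Recover $\alpha_1$ from $I$ and $\alpha_1\bar\alpha_1$\;
Compute $\alpha_2$ and the quotients $\beta_1[b]/\alpha_1[b]$.
\caption{Separation from two samples.\label{alg1}}
\end{algorithm}

\subsection{\label{sec32}Preprocessing}

The preprocessing is classical, and it removes both the filter and the noise. Without noise, $\beta_2/\beta_1=\alpha_2/\alpha_1$. With noise, the exact quotient can still be found.

\begin{mylem}\label{lemnoise}
In the setting of Problem~\ref{pro1}, if $\alpha_1\neq0$, then $\alpha_2/\alpha_1$ can be computed exactly from $x^{(1)},x^{(2)}$ in deterministic polynomial time.
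\end{mylem}

Integer linear algebra then gives the ideal
\begin{equation}
I=\{t\in R:\ t\alpha_2/\alpha_1\in R\}.
\end{equation}
It equals $\alpha_1R$ when the fraction is in lowest terms, and this is almost always the case.

\begin{mylem}\label{lemcop}
With probability $1-O(m^{-1/2})$, we have $\alpha_1\neq0$ and $\alpha_1R+\alpha_2R=R$.
\end{mylem}

We also need to know that a source vector has no very small Fourier coefficient.

\begin{mylem}\label{lemsmall}
With probability $1-O(m^{-1/2})$, we have $|\alpha_1[b]|\geq m^{-2}$ for all $1\leq b\leq n$.
\end{mylem}

\subsection{\label{sec33}Whitening on a quantum computer}

Knowing $\Log\alpha_1$ amounts to knowing the moduli $|\hat a(b)|$ for $b\neq0$, which is what whitening requires. Ordinarily these moduli are estimated from a sample covariance. Here they are determined by arithmetic.

Fact~\ref{fact1}, applied to $I=\alpha_1R$, gives
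\begin{equation}
\Log g=\Log\alpha_1+\Log u
\label{eqlogg}
\end{equation}
for an unknown unit $u$. We have to separate the lattice vector $\Log u$ from the random vector $\Log\alpha_1$. The first ingredient is a good basis.

\begin{mylem}\label{lemunit}
(a) The matrix $Z$ is invertible and has $\one$ as an eigenvector. Its singular values on $\one^\perp$ are all $m^{1/2+o(1)}$.

(b) Every nonzero vector of $\Lambda+Z\Z^r$ has length $\Omega(\sqrt m)$.

(c) Let $\Gamma=Z^{-1}\Lambda+\Z^r$, and let $v_1,\dots,v_r$ be the result of LLL on the Hermite basis of $\Gamma$. If~\eqref{eqH} holds, then $\|v_i^*\|\geq m^{-1/10-o(1)}$ for all $i$.
\end{mylem}

The second ingredient is where independence enters. The Cauchy--Schwarz inequality would bound the inner products below by about $m^{1/2}\|w_i\|$, which is too weak for decoding.

\begin{mylem}\label{lemlog}
Let $w_1,\dots,w_r\in\one^\perp$ be fixed. With probability $1-O(m^{-1/10})$,
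\begin{equation}
|\langle w_i,\Log\alpha_1\rangle|\leq m^{0.39}\|w_i\|\quad\text{for all }i.
\end{equation}
\end{mylem}

\subsection{Separation}

\begin{proof}[Proof of Theorem~\ref{the1}]
By Lemmas~\ref{lemnoise} and~\ref{lemcop} we obtain $\alpha_2/\alpha_1$ and $I=\alpha_1R$. Fact~\ref{fact1} gives $\Lambda$ and $\Log g$ to any polynomial number of bits. The lattice $\Gamma$ contains $\Z^r$ with index $h_m^+$, so its vectors are rational with denominators dividing $h_m^+$. Continued fractions therefore recover $\Gamma$ exactly. We compute the basis of Lemma~\ref{lemunit}(c), which depends only on $m$.

Let $\Pi$ be the orthogonal projection onto $\one^\perp$; it commutes with $Z$. By Eq.~\eqref{eqlogg},
\begin{equation}
Z^{-1}\Pi\Log g=Z^{-1}\Log u+Z^{-1}\Pi\Log\alpha_1 ,
\end{equation}
and the first term on the right lies in $\Gamma$. By Fact~\ref{fact3}(c), the nearest plane algorithm returns that term if $|\langle w_i,\Log\alpha_1\rangle|<1/2$ for all $i$, where
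\begin{equation}
w_i=\Pi Z^{-1}v_i^*/\|v_i^*\|^2 .
\end{equation}
These vectors are fixed and lie in $\one^\perp$, and Lemma~\ref{lemunit} gives $\|w_i\|\leq m^{-0.4+o(1)}$. By Lemma~\ref{lemlog} the inner products are at most $m^{-0.01+o(1)}<1/4$. The remaining margin absorbs the numerical errors.

We now know $\Log u$, and hence $\Log\alpha_1$, to any polynomial number of bits. This gives all conjugates of $\alpha_1\bar\alpha_1\in R$, so interpolation and rounding give that element exactly. Fact~\ref{fact2} returns $\pm\zeta^t\alpha_1$, and multiplication by $\alpha_2/\alpha_1$ gives $\pm\zeta^t\alpha_2$. Any lifts of these two elements to $\Z^m$ solve Problem~\ref{pro1}. Finally, $|\hat e^{(1)}(b)|\leq2^{-q}$ and Lemma~\ref{lemsmall} give
\begin{equation}
\big|\beta_1[b]/\alpha_1[b]-\hat a(b)\big|\leq m^22^{-q}.
\end{equation}
Apart from a failure of the quantum subroutine, every bad event concerns the sources alone. The total failure probability is $O(m^{-1/10})$.
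\end{proof}

\begin{proof}[Proof of Theorem~\ref{the2}]
Only the decoding of Eq.~\eqref{eqlogg} changes. If a lattice of rank $d$ has minimum distance $\lambda$, its dual contains $d$ independent vectors of length at most $d/\lambda$ \cite{Ban93}. By Lemma~\ref{lemunit}(b), the dual of $\Lambda$ in $\one^\perp$ therefore contains independent vectors $w_1,\dots,w_{r-1}$ of length $O(\sqrt m)$. The advice consists of these vectors, to polynomially many bits.

For $1\leq b\leq r$ put
\begin{equation}
\eta_b=\frac1{Nm\sigma^2}\sum_{j=1}^N|\alpha_j[b]|^2-1 .
\end{equation}
The variable $\alpha_j[b]$ is centered, with second absolute moment $m\sigma^2$. Its fourth absolute moment is $O(m^2\sigma^4)$, since $|\xi|\leq m^{1/20}\sigma$. Thus $E\|\eta\|^2=O(m/N)=O(m^{-2})$, and $\|\eta\|\leq m^{-3/4}$ with probability $1-O(m^{-1/2})$.

From the data we compute
\begin{equation}
f_b=\ln|\beta_1[b]|-\frac12\ln\sum_{j=1}^N|\beta_j[b]|^2 .
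\end{equation}
The filter cancels in this expression. Using $\kappa2^{-q}\leq m^{-14}$ and Lemma~\ref{lemsmall}, we see that $f$ is within $O(m^{-3/4})$ of $\Log\alpha_1$ plus a multiple of $\one$. Hence $\langle w_i,\Log g-f\rangle$ is within $O(m^{-1/4})$ of the integer $\langle w_i,\Log u\rangle$. Rounding gives these integers, and they determine $\Log u$.
\end{proof}

\section{\label{sec4}Classical hardness}

This section proves Theorem~\ref{the3}. We are given the ideal $I=gR$ of Problem~\ref{pro2}, with $k=N+1$, and we have to produce ICA samples without knowing $g$. The difficulty is that the hidden sources must be white. If we sampled a spherical Gaussian on $I^{-1}$, they would inherit the spectrum of $g$. We instead sample vectors of almost constant modulus at each nonzero frequency, and let $g$ supply the random moduli.

\subsection{A lattice of mixtures}

Let $A_g$ be the circulant matrix with $\hat a(0)=1$ and $\hat a(b)=1/g[b]$ for $b\neq0$, and let $\mathcal L=A_g\Z^m$. Identify a rational vector $x$ with the pair $(\hat x(0),x(\zeta))$. Then $\Z^m$ consists of the pairs $(t,\alpha)\in\Z\times R$ that agree in $R/(1-\zeta)=\mathbb F_m$. Hence
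\begin{equation}
\mathcal L=\{(t,\beta)\in\Z\times I^{-1}:\ t\equiv\lambda(\beta)\bmod m\},
\end{equation}
where $\lambda(\beta)=g\beta\bmod(1-\zeta)$.

The map $\lambda$ comes from one of the $m-1$ isomorphisms $I^{-1}/(1-\zeta)I^{-1}\to\mathbb F_m$. We run the reduction for each of them, so we may assume that $\mathcal L$ is known. Since $R\subseteq I^{-1}$, the lattice $\mathcal L$ contains $\one$ and the differences of consecutive coordinate vectors. These give $m$ independent vectors of length at most $\sqrt m$. From them one computes a basis of $\mathcal L$ whose vectors have length at most $m$ \cite[Lemma 7.1]{MG02}.

\subsection{The reduction}

Let $\epsilon=(mk)^{-2}$. Draw real vectors $X^{(0)},\dots,X^{(N)}$ by choosing their Fourier coefficients $\hat X(b)=(\hat X^{(j)}(b))_{j=0}^N$ independently for $0\leq b\leq r$. Take $\hat X(0)\in\R^k$ centered Gaussian with covariance $\rho^4$ times the identity. For $b\geq1$, take $\hat X(b)$ uniform on the shell
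\begin{equation}
\{z\in\mathbb C^k:\ \rho\leq\|z\|\leq(1+\epsilon)\rho\}.
\end{equation}
Round the coordinates of $X^{(j)}$ in our basis of $\mathcal L$, and call the resulting lattice point $x^{(j)}$. Sampling with polynomially many bits changes the result with negligible probability.

\begin{mylem}\label{lemtv}
The $mk$ entries of the integer vectors $s^{(j)}=A_g^{-1}x^{(j)}$, $0\leq j\leq N$, are jointly within total variation distance $O(1/m)$ of independent roundings of centered Gaussians with variance $\rho^4/m$.
\end{mylem}

\begin{proof}[Proof of Theorem~\ref{the3}]
Truncating these Gaussians at $\ln m$ standard deviations changes the joint law negligibly. The resulting source law is admissible with $\gamma=1/2$ and a suitable constant $c$. We give the ICA algorithm the $N$ vectors
\begin{equation}
m^{-2}\cir(x^{(0)})^{-1}x^{(j)}=m^{-2}\cir(s^{(0)})^{-1}s^{(j)},
\end{equation}
for $1\leq j\leq N$. The left side is known to us, and the right side depends only on the $s^{(j)}$. By Lemma~\ref{lemtv} we may treat the $s^{(j)}$ as independent source vectors, at a cost of $O(1/m)$ in probability.

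The mixing matrix $A=m^{-2}\cir(s^{(0)})^{-1}$ is then independent of $s^{(1)},\dots,s^{(N)}$. The integer $\hat s^{(0)}(0)$ vanishes with probability $O(1/m)$. Together with Lemma~\ref{lemsmall}, this shows that $A$ satisfies Eq.~\eqref{eqcond} with $\kappa=m^{c+3}$, except with probability $O(m^{-1/2})$.

So with probability $\delta-O(m^{-1/2})$ the algorithm's answer gives $\pm\zeta^ts^{(1)}(\zeta)\neq0$. Dividing by $x^{(1)}(\zeta)$ yields $\pm\zeta^tg$. Among the candidates obtained from the $m-1$ choices of $\lambda$, we output a shortest one that generates $I$.
\end{proof}

Corollary~\ref{cor1} follows by combining Theorem~\ref{the3} with Theorems~\ref{the1} and~\ref{the2}.

\section{\label{sec5}Conclusion}

For circulant mixing of prime length and admissible discrete sources, we have given a quantum algorithm that performs the whole of ICA, from classical samples to classical output. It needs two samples under the class number bound~\eqref{eqH}, and $m^3$ samples with advice for every prime. If the corresponding short generator problem is classically hard, no classical algorithm matches it up to polynomial factors. The quantum computer is used only for whitening. The remaining rotation, usually the difficult part of ICA, is found classically.

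The result has several limits. It is asymptotic, the tolerated noise is far below that of physical channels, and we claim no practical advantage. The reduction covers wide Gaussian sources only. For binary sources the noiseless task is to recover two short elements from their quotient in $K$. This is the step that remains in attacks on NTRU with a large modulus \cite{ABD16,PS21}. We know no classical polynomial-time algorithm for it, but we have not derived its hardness from Problem~\ref{pro2}.

Composite lengths may be easier classically, because the problem can then be folded to a smaller one \cite{Gen01}. It remains open whether~\eqref{eqH} can be removed for two samples, and whether a similar speedup exists for unstructured mixing matrices.

\appendix

\section{Error analysis}

\subsection{Observation noise: proof of Lemma~\ref{lemnoise}}

Let $Q=2^q$. We have $|\hat e^{(j)}(b)|\leq1/Q$ and $|\alpha_j[b]|\leq m^{c+1}\leq2^\tau$. Make $R^2$ into a lattice of rank $2n$ with the rational quadratic form
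\begin{equation}
\|(u,v)\|_Q^2=\|u\|^2+\|v\|^2+Q^2\|u\beta_2-v\beta_1\|^2 .
\end{equation}
Run LLL on the basis $(\zeta^k,0),(0,\zeta^k)$, $0\leq k<n$. Let $\ell_1,\dots,\ell_{2n}$ be the base-two logarithms of the Gram--Schmidt lengths of the output. We first establish three estimates.

The powers $1,\dots,\zeta^{n-1}$ have a Gram matrix with diagonal entries $n$ and other entries $-1$, whose least eigenvalue is $1$. So the initial Gram--Schmidt lengths are at least $1$. The initial vectors have length at most $\sqrt{5n}\,Q2^\tau\leq2^{q+2\tau}$. By Fact~\ref{fact3}(a),
\begin{equation}
0\leq\ell_i\leq U:=q+2\tau .
\label{eqa1}
\end{equation}

At the conjugate $b$, the form is a $2\times2$ Hermitian form with determinant $1+Q^2(|\beta_1[b]|^2+|\beta_2[b]|^2)$. Its square root is at least
\begin{equation}
\frac{1+Q|\beta_1[b]|}{\sqrt2}\geq\frac{Q|\alpha_1[b]|}{\sqrt2\,\kappa}.
\end{equation}
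The volume of the lattice is the product of these $n$ square roots, times the volume for $Q=0$, which is at least $1$. Since $\prod_b|\alpha_1[b]|\geq1$,
\begin{equation}
\sum_i\ell_i\geq n(q-\tau).
\label{eqa2}
\end{equation}

The filter cancels from $\alpha_1\beta_2-\alpha_2\beta_1$, so each conjugate of this element has modulus at most $2^{\tau+1}/Q$. The $n$ independent vectors $\zeta^k(\alpha_1,\alpha_2)$ therefore have length at most $\sqrt{6n}\,2^\tau\leq2^{2\tau}$. Let $S$ be the sum of the $n$ smallest $\ell_i$. Fact~\ref{fact3}(b) gives
\begin{equation}
S\leq2n\tau .
\label{eqa3}
\end{equation}

Bound $\min\{\ell_i,U-\ell_i\}$ by $\ell_i$ for the $n$ smallest values, and by $U-\ell_i$ for the others. This gives
\begin{equation}
\sum_i\min\{\ell_i,U-\ell_i\}\leq2S+nU-\sum_i\ell_i\leq7n\tau ,
\label{eqa4}
\end{equation}
and every term on the left is nonnegative by Eq.~\eqref{eqa1}.

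Let $(u,v)$ be the first output vector, and suppose that $u\alpha_2-v\alpha_1\neq0$. This element of $R$ has length at least $1$, so
\begin{equation}
Q\|u\beta_2-v\beta_1\|\geq Q/\kappa-\|u\|-\|v\| .
\end{equation}
Hence $\|(u,v)\|_Q\geq Q/(\sqrt3\kappa)$ and $\ell_1\geq q-\tau>3q/4$. By Eq.~\eqref{eqa3}, some $\ell_i$ is at most $2\tau\leq q/4$. The sequence falls by at most $1/2$ at each step, so at least $q$ of its terms lie in $[q/4,3q/4]$. Eq.~\eqref{eqa4} then gives $q^2/4\leq7n\tau$, contradicting Eq.~\eqref{eqq}.

Thus $u\alpha_2=v\alpha_1$. As $(u,v)\neq0$ and $\alpha_1\neq0$, we have $u\neq0$ and $\alpha_2/\alpha_1=v/u$. \qed

\subsection{Rounding error: proof of Lemma~\ref{lemtv}}

A Gamma variable of shape $k\geq1$ is below $m^{-2}$ with probability at most $m^{-2}$. So, except with probability $1/m$, all $|y_b|$ are at least $\rho/m$. Since $|g[b]-y_b|\leq m$, on this event
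\begin{equation}
|g[b]|/|y_b|=1+O(m^2/\rho),\qquad\|A_g\|\leq1 .
\end{equation}
All distances below are total variation distances.

\emph{The law before rounding.} The Fourier coefficients of $A_g^{-1}X$ are $\hat X(0)$ and the $g[b]\hat X(b)$. Given $y$, replacing $g[b]$ by $y_b$ dilates a shell of relative thickness $\epsilon$ by a factor $1+O(m^2/\rho)$. Since $k\epsilon\leq1$, this costs $O(m^2/(\rho\epsilon))$ for each $b$.

A uniform unit vector of $\mathbb C^k$, multiplied by the square root of an independent Gamma variable of shape $k$, is a standard complex Gaussian vector. So $y_b\hat X(b)$ is $\rho^2$ times such a vector, times an independent factor in $[1,1+\epsilon]$. Removing this factor costs $O(k\epsilon)$ for each $b$.

The total cost is $O(1/m)$. What remains is exactly the Fourier transform of $mk$ independent centered Gaussians of variance $\rho^4/m$.

\emph{The two roundings.} Let $\tilde x^{(j)}=A_g\lfloor A_g^{-1}X^{(j)}\rceil$, where the rounding is entrywise. By the first part, the vectors $A_g^{-1}\tilde x^{(j)}$ have the claimed law up to $O(1/m)$. It remains to compare the laws of $x$ and $\tilde x$ for fixed $g$.

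For $p\in\mathcal L^k$, let $C_p$ and $\tilde C_p$ be the sets of $X$ that the two roundings send to $p$. Both are fundamental domains of $\mathcal L^k$, so they have the same volume. Each rounding moves each $X^{(j)}$ by at most $m^2/2$. Hence a point of $C_p$ and a point of $\tilde C_p$ differ by at most $\Delta=m^3k$ in every block $\hat X(b)$.

Call $X$ good if $\|\hat X(0)\|\leq mk\rho^2$ and every other block lies inside its shell at distance more than $\Delta$ from the boundary. The probability that $X$ is not good is $O(m^{-2}+m\Delta/(\epsilon\rho))=O(1/m)$. If $X\in C_p$ is good, the density at every point of $\tilde C_p$ is at least $1-O(1/m)$ times the density at $X$, because only the Gaussian factor changes. Therefore
\begin{equation}
\Pr(\tilde x=p)\geq\big(1-O(1/m)\big)\Pr(x=p,\ X\text{ good}).
\end{equation}
Summing over $p$ shows that the two laws are within $O(1/m)$. \qed

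\section{Proofs of the remaining lemmas}

We start with a consequence of Eq.~\eqref{eqadm}. The even $t$ or the odd $t$ contribute at least $\gamma/2$ to that sum, and the corresponding pairs $\{t,t+1\}$ are disjoint. We can therefore write
\begin{equation}
\xi=\xi'+\chi\omega ,
\label{eqbern}
\end{equation}
where $\xi'$ is an integer, $\chi\in\{0,1\}$ equals $1$ with probability $\gamma$, and $\omega$ is a fair bit independent of $(\xi',\chi)$. Let $\langle\theta\rangle$ denote the distance from $\theta$ to the nearest integer. Then
\begin{equation}
|Ee^{2\pi i\theta\xi}|\leq1-\gamma+\gamma|\cos\pi\theta|\leq e^{-4\gamma\langle\theta\rangle^2}.
\label{eqchar}
\end{equation}

\subsection{Proof of Lemma~\ref{lemcop}}

Let $\mathfrak p\neq(1-\zeta)$ be a nonzero prime ideal, with residue field $F$. The image of $\zeta$ has order $m$ and generates $F$ as a ring. In particular $|F|\equiv1\bmod m$. We claim that
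\begin{equation}
\Pr(\alpha_1\in\mathfrak p)\leq|F|^{-1}+O(m^{-3/2}).
\label{eqhal}
\end{equation}
We use Hal\'asz's method \cite{Hal77}. The symmetry under multiplication by $\zeta$ will exclude the additive subgroups that would otherwise obstruct it.

Fix a nonzero additive homomorphism $\theta:F\to\R/\Z$, and put
\begin{equation}
D(t)=\sum_{k=0}^{m-1}\langle\theta(t\zeta^k)\rangle^2,\qquad
S_u=\{t\in F:D(t)\leq u\}.
\end{equation}
Fourier inversion and Eq.~\eqref{eqchar} give
\begin{equation}
\Pr(\alpha_1\in\mathfrak p)\leq|F|^{-1}\sum_{t\in F}e^{-4\gamma D(t)}.
\label{eqinv}
\end{equation}
Since $\cos2\pi x\geq1-20\langle x\rangle^2$, the sum $\sum_ke^{2\pi i\theta(t\zeta^k)}$ has modulus at least $m/2$ for $t\in S_{m/40}$. Its mean square over $t\in F$ is $m$, because the $\zeta^k$ are distinct. Hence $|S_{m/40}|\leq4|F|/m$.

For $1\leq u\leq m/40$ let $j=\lfloor\sqrt{m/(40u)}\rfloor$. The function $\sqrt D$ is subadditive, so for $1\leq i\leq j$ the $i$-fold sumset of $S_u$ lies in $S_{m/40}$. It is thus a nonempty proper subset of $F$, invariant under multiplication by $\zeta$. Its stabilizer under translation is then a proper ideal of $F$, so it is zero.

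Kneser's theorem \cite{TV06} states that $|X+Y|\geq|X|+|Y|-1$ whenever $X+Y$ has trivial stabilizer. Applying it repeatedly gives $j(|S_u|-1)\leq4|F|/m$, that is,
\begin{equation}
|S_u\setminus\{0\}|=O(|F|\sqrt u\,m^{-3/2}).
\end{equation}
In Eq.~\eqref{eqinv}, group the nonzero $t$ by the least integer $u\geq1$ with $t\in S_u$. The groups with $u\leq m/40$ contribute $O(m^{-3/2})\sum_u\sqrt u\,e^{-4\gamma(u-1)}$, and the rest contribute $e^{-\Omega(m)}$. This proves Eq.~\eqref{eqhal}.

The element $\alpha_1$ vanishes only if all entries of $s^{(1)}$ agree, which has probability $e^{-\Omega(m)}$. We divide the possible common prime factors into three classes.

The prime $(1-\zeta)$ divides $\alpha_1$ exactly when $m$ divides the sum of the entries. By Eq.~\eqref{eqchar}, this has probability at most $m^{-1}\sum_{t=0}^{m-1}e^{-4\gamma m\langle t/m\rangle^2}=O(m^{-1/2})$.

A prime of norm $|F|=km+1\leq m^{3/2}$ divides both $\alpha_1$ and $\alpha_2$ with probability $O(|F|^{-2})$. There are at most $m$ primes of each norm, so this class contributes $O(m\sum_k(km)^{-2})=O(1/m)$.

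For the primes of norm above $m^{3/2}$, condition on a nonzero value of $\alpha_1$. Its norm is at most $m^{(c+1)m}$, so it has $O(m)$ such prime factors. Each divides $\alpha_2$ with probability $O(m^{-3/2})$. This class contributes $O(m^{-1/2})$. \qed

\subsection{Proof of Lemma~\ref{lemsmall}}

Multiplication by $b\neq0$ permutes the indices modulo $m$, so all $\alpha_1[b]$ have the same law. It suffices to prove $\Pr(|\alpha_1|<m^{-2})=O(m^{-3/2})$.

Use Eq.~\eqref{eqbern} for every entry. Form $\lfloor m/4\rfloor$ disjoint blocks of four consecutive indices, and divide them as evenly as possible among three types. Call a block live if $\chi=1$ at its four indices and its bits $\omega$ form one of the two patterns of its type:
\begin{equation}
1000\text{ or }0000,\quad1000\text{ or }0100,\quad1001\text{ or }0110,
\end{equation}
respectively. Exchanging the two patterns changes $\alpha_1$ by a number of modulus
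\begin{equation}
d_1=1,\quad d_2=|1-\zeta|,\quad d_3=|(1-\zeta)(1-\zeta^2)|,
\end{equation}
respectively. Thus $d_i=\Theta(m^{1-i})$.

Blocks are live independently with probability $\gamma^4/8$. Except with probability $e^{-\Omega(m)}$, each type has $\Theta(m)$ live blocks. Condition on everything except the choice of pattern in the live blocks. Then $\alpha_1=z+Y_1+Y_2+Y_3$, where $z$ is fixed and the $Y_i$ are independent. Each $Y_i$ is a sum of $\Theta(m)$ numbers of modulus $d_i/2$ with independent uniform signs.

By the Erd\H{o}s--Littlewood--Offord inequality \cite{Erd45}, applied to real or imaginary parts, $Y_i$ lies in any given disc of radius $O(d_i)$ with probability $O(m^{-1/2})$. Moreover $|Y_2|=O(d_1)$ and $|Y_3|=O(d_2)$. So the event $|\alpha_1|<m^{-2}$ confines $Y_1$ to a disc of radius $O(d_1)$. Given $Y_1$, it confines $Y_2$ to a disc of radius $O(d_2)$. Given both, it confines $Y_3$ to a disc of radius $O(d_3)$. Its probability is $O(m^{-3/2})$. \qed

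\subsection{Proof of Lemma~\ref{lemunit}}

(a) Since $\prod_{b=1}^n(1-\zeta^b)=m$, we have $Z\one=\frac12(\ln m)\one$. The nontrivial even Dirichlet characters $\psi$ modulo $m$ form an orthogonal basis of the complexification of $\one^\perp$. They satisfy
\begin{equation}
Z\psi=\Big(\sum_{j=1}^r\psi(j)\ln|1-\zeta^j|\Big)\bar\psi .
\end{equation}
The factor in parentheses has modulus $\frac12\sqrt m\,|L(1,\psi)|$ \cite[Theorem 4.9]{Wash}. The classical bounds for $L(1,\psi)$, including Siegel's theorem for the quadratic character, give $|L(1,\psi)|=m^{o(1)}$ uniformly in $\psi$ \cite[Chapter 11]{MV07}.

(b) Each $1-\zeta^j$ is a unit times $1-\zeta$. So, up to sign, a nonzero vector of $\Lambda+Z\Z^r$ is $\Log\alpha$, where $\alpha=u(1-\zeta)^k$ with $u$ a unit and $k\geq0$. Then $\alpha\bar\alpha$ is a totally positive algebraic integer different from $1$.

Schinzel's theorem \cite{Sch73} states that, for a totally real algebraic integer other than $0$ and $\pm1$, the average of $\max\{0,\ln|\cdot|\}$ over its conjugates is at least $\frac12\ln\frac{1+\sqrt5}2$. Hence $\|\Log\alpha\|_1=\Omega(m)$, and so $\|\Log\alpha\|_2=\Omega(\sqrt m)$.

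(c) Since $Z^{-1}\Lambda\cap\Z^r=\Z^r\cap\one^\perp$, the index of $\Z^r$ in $\Gamma$ is $h_m^+$. Take the Hermite basis in the form whose $i$-th vector is supported on the first $i$ coordinates. Its Gram--Schmidt lengths are at most $1$, because $\Gamma$ contains the coordinate vectors.

After LLL, put $t_i=-\log_2\|v_i^*\|$. By Fact~\ref{fact3}(a),
\begin{equation}
t_i\geq0,\qquad t_{i+1}\leq t_i+\tfrac12,\qquad\sum_it_i=\log_2h_m^+ .
\end{equation}
Parts (a) and (b) show that nonzero vectors of $\Gamma$ have length at least $m^{-o(1)}$. Hence $t_1=o(\log m)$.

Suppose that $t_i=t_1+d$ with $d>0$. Then $i-1\geq2d$, and $t_{i-k}\geq d-k/2$ for $0\leq k\leq2d$. Summing over these $k$ gives $\log_2h_m^+\geq d^2$. By~\eqref{eqH}, $d\leq(\log_2m)/10$. \qed

\subsection{Proof of Lemma~\ref{lemlog}}

Let $z_b=\alpha_1[b]/(\sigma\sqrt m)$ for $1\leq b\leq r$, and let $\delta=m^{-1/3}$. Write $x_+=\max\{x,0\}$, $x_-=(-x)_+$ and $\ln_+x=(\ln x)_+$. The functions
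\begin{equation}
\phi_1(z)=(|z|/\delta-1)_+,\qquad\phi_2(z)=\phi_1(z)-\ln_+(|z|/\delta)
\end{equation}
are convex nondecreasing functions of $|z|$. They are therefore convex on $\mathbb C$, and they are $1/\delta$-Lipschitz. For $w\in\one^\perp$ the constants cancel, and
\begin{equation}
\begin{split}
\langle w,\Log\alpha_1\rangle={}&\sum_bw_b\big[\phi_1(z_b)-\phi_2(z_b)\big]\\
&-\sum_bw_b\ln_+(\delta/|z_b|).
\end{split}
\label{eqsplit}
\end{equation}
We bound the first sum by convex concentration, as is done for spectral statistics of random matrices \cite{GZ00}.

\emph{The first sum.} It has mean zero, because the $z_b$ have a common law and $\sum_bw_b=0$. It is a signed sum of the four functions $\sum_b(w_b)_\pm\phi_i(z_b)$, each of which is convex in the source vector. By Parseval's identity the linear map $s\mapsto(z_b)$ has norm at most $1/\sigma$. So each of the four functions has Lipschitz constant at most $\|w\|/(\delta\sigma)$.

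Talagrand's inequality \cite{Tal95} states that a convex $L$-Lipschitz function of independent variables in $[-B,B]$ differs from its mean by more than $tBL$ with probability at most $O(e^{-\Omega(t^2)})$. Take $B=m^{1/20}\sigma$ and $t=\ln m$. Except with probability $e^{-\Omega(\ln^2m)}$, the first sum is $O(m^{23/60}\ln m)\|w\|$ for all $r$ vectors $w=w_i$ at once.

\emph{The second sum.} The real part of $z_1$ is
\begin{equation}
\frac1{\sigma\sqrt m}\sum_k(s^{(1)}_k-E\xi)\cos(2\pi k/m).
\end{equation}
It has variance $1/2$, and the third absolute moments of its terms add up to $O(m^{-9/20})$. The Berry--Esseen theorem gives $\Pr(|z_b|<\delta)=O(\delta)$ for every $b$. By Markov's inequality, with probability $1-O(m^{-1/10})$ at most $m^{23/30}$ indices satisfy $|z_b|<\delta$.

On the event of Lemma~\ref{lemsmall}, each of these indices has $\ln_+(\delta/|z_b|)=O(\ln m)$, since $\sigma\leq m^c$. By the Cauchy--Schwarz inequality, the second sum in Eq.~\eqref{eqsplit} is $O(m^{23/60}\ln m)\|w\|$ for every $w$. As $23/60<0.39$, the lemma follows. \qed

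\end{document}
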